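# The Throughput Price of Outdated Channel State for Routing in Rayleigh-Fading Wireless Computing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the wireless computing network of Feng, Llorca, Tulino and Molisch, a node chooses what to broadcast from outdated channel state information (CSI), and chooses the next hop after learning who decoded. We determine the worst-case factor by which instantaneous CSI enlarges the capacity region. We assume $N$ identical radios with fixed code layers, orthogonal channels, routing without network coding, and independent Gauss–Markov Rayleigh links with slot-to-slot correlation $\rho\in[0,1)$. For fixed $\rho$ and arbitrary mean gains, the factor has order $N^{(1-\rho)/(1+\rho)}(1+\rho\ln N)^{1/2}$. For nodes in the plane with path loss exponent $\alpha>1$, it has order $N^{(1-\rho)/2}(1+\rho\ln N)^{(1+\rho)/4}$. If, in addition, the service chain has fixed length and no destination consumes more than the rate of one radio, it has order $\min\{\rho^{-2},\ln N/\ln\ln N\}^{1/\alpha}$, uniformly in $\rho$ and in the flow scaling factors.

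## I. Introduction

An augmented information service passes source data through a chain of functions before delivering it. Feng, Llorca, Tulino and Molisch [1] studied such services over multi-hop networks of radios that also compute. A transmitter selects a commodity using the previous slot's CSI and broadcasts it in superposition layers. It then hands each layer to one receiver that decoded it. Their control algorithm, DWCNC, extends the diversity backpressure algorithm of Neely and Urgaonkar [2].

With one commodity, the age of the CSI does not affect throughput, because the receiver is chosen after the transmission. With several commodities, the node that decodes may be the wrong one for the commodity that was sent. This leads to the question of how much throughput fresh CSI could add.

The question is already implicit in [1]. Theorem 1 there conditions the choice of commodity on the *current* channel state, which the protocol does not reveal. For example, let a source do all the processing for two destinations that cannot hear each other. Let each destination decode a unit-rate transmission with probability $1/2$, independently across destinations and slots. The stated region contains the delivered rates $(3/8,3/8)$. A source that commits to a destination before transmitting delivers at most $1/2$ in total. Our question is therefore also how far the stated region can lie from the achievable one.

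The multiuser diversity gain of instantaneous CSI was identified in [3]. Its degradation under feedback delay has been studied for single-hop downlinks, for example in [4], [5]. Ref. [6] characterizes throughput regions under delayed network state. Kannan and Viswanath [7] show that an erasure broadcast channel without feedback can be far from its cut-set bound. The linear gap for a memoryless star, which is the case $\rho=0$ of our Theorem 1, is essentially that observation. They also show that *coding* with feedback comes close to the cut-set bound. To our knowledge, the worst-case gap for routing has not been determined when the channel has memory, when the links arise from a geometry, or when the nodes process data.

Our contributions are the following. They concern identical radios with fixed layers on orthogonal channels, routing without network coding, and, except in the last item, independent Gauss–Markov Rayleigh links whose previous gains are fed back.

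1. We find the order of the worst-case gap for arbitrary mean gains and for arbitrary planar placements. The respective exponents of $N$ are $(1-\rho)/(1+\rho)$ and $(1-\rho)/2$.
2. We show that the planar gap falls to $O(\min\{\rho^{-2},\ln N/\ln\ln N\}^{1/\alpha})$ when the chain length is fixed and each destination consumes at most one radio's rate. For every fixed $\rho>0$, this is a constant. The proof replaces each hop that uses instantaneous CSI by at most four hops that do not.
3. We construct a ring network that matches this bound in both $N$ and $\rho$.
4. We show that two assumptions behind the constant bound are needed. With one slot of acknowledgments in place of gains, the memoryless order returns. With memoryless long-tailed fading, the gap is linear even on a line.

Section II gives the model and Section III states the results. Sections IV and V describe and analyze the relaying algorithm. Section VI constructs the worst-case networks, and Section VII concludes.

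## II. System Model

### A. Network and Service Model

There are $N$ nodes, and node $i$ can execute $R_i\ge0$ operations per slot. The service is a chain of $M$ functions. Function $m$ needs $r^{(m)}$ operations per input unit and multiplies the data size by $\xi^{(m)}>0$. Put $\sigma_0=1$ and $\sigma_m=\xi^{(1)}\cdots\xi^{(m)}$.

Commodity $(d,m)$ is the data for destination $d$ that has passed $m$ functions. We call $m$ its *stage*. It enters node $i$ exogenously at rate $\lambda_i^{(d,m)}$, which is zero for $m>0$. The *delivered rate* of $d$ is $\sigma_M\sum_i\lambda_i^{(d,0)}$.

### B. Wireless Transmission Model

Each node has its own broadcast channel. All nodes use the same power and the same $L$ layers, with thresholds $0<\bar g_1\le\dots\le\bar g_L$. Layer $l$ carries $c_l>0$ units per slot, where $\sum_lc_l=1$. Node $j$ decodes layer $l$ of node $i$ if and only if $g_{ij}(t)\ge\bar g_l$. The gains are

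$$g_{ij}(t)=G_{ij}|z_{ij}(t)|^2,\qquad z_{ij}(t)=\rho\, z_{ij}(t-1)+\sqrt{1-\rho^2}\,w_{ij}(t).$$

Here $0\le\rho<1$, the $w_{ij}(t)$ are independent $\mathcal{CN}(0,1)$ variables, and the processes are stationary.

A network is *planar* if its nodes are points of $\mathbb R^2$ and $G_{ij}=|i-j|^{-\alpha}$. No minimum separation is imposed. For convenience we allow co-located nodes, which always decode each other.

### C. Communication Protocol

A *rule* for node $i$ makes two decisions in each slot, both possibly randomized. First it selects a commodity, based on its CSI, and sends it. Then it assigns each layer to at most one node that decoded that layer. Unassigned data stays at $i$.

The rule is *instantaneous* if the CSI is $(g_{ij}(t))_j$, and *outdated* if the CSI is $(g_{ij}(t-1))_j$.

### D. Network Objective

As in [1], we describe capacity regions by stationary flows. Consider nonnegative flows that satisfy

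$$\sum_jf_{ji}^{(d,m)}+\xi^{(m)}f_{i,\mathrm{pr}}^{(d,m-1)}+\lambda_i^{(d,m)}\le\sum_jf_{ij}^{(d,m)}+f_{i,\mathrm{pr}}^{(d,m)}\qquad\text{for }(i,m)\ne(d,M),\tag{1}$$

$$\sum_{d}\sum_{m<M}r^{(m+1)}f_{i,\mathrm{pr}}^{(d,m)}\le R_i.\tag{2}$$

The second term of (1) is absent for $m=0$, and $f_{i,\mathrm{pr}}^{(d,M)}=f_{dj}^{(d,M)}=0$. We also require that each node $i$ have a rule that assigns to each $j$ a mean amount at least $f_{ij}^{(d,m)}$ of each commodity $(d,m)$.

Let $\Lambda_0$ be the set of input rates $\lambda$ for which such flows exist with instantaneous rules. Let $\Lambda_1$ be the corresponding set for outdated rules.

The region stated in [1, Theorem 1] is $\Lambda_0$. The necessity proof there first obtains constraints conditioned on the previous state, as in $\Lambda_1$, and then relaxes them. The example in Section I shows that the relaxed constraints are not sufficient.

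The *gap* at $\lambda\in\Lambda_0$ is

$$\Gamma(\lambda)=\inf\{T\ge1:\lambda/T\in\Lambda_1\}.$$

We take its supremum over networks with at most $N$ nodes, over all $R_i$, $r^{(m)}$ and $\xi^{(m)}$, and over $\lambda\in\Lambda_0$, in three settings:

- $\Gamma_{\rm any}(N)$: arbitrary mean gains $G_{ij}$.
- $\Gamma_{\rm pl}(N)$: planar networks.
- $\Gamma_{\rm bd}(N)$: planar networks in which every delivered rate is at most $1$.

## III. The Gap Between the Capacity Regions

Define the increasing function

$$\psi(K)=K^{\frac{1-\rho}{1+\rho}}(1+\rho\ln K)^{1/2},\qquad K\ge1.$$

**Theorem 1.** *For fixed layers and fixed $\rho\in[0,1)$, we have $\Gamma_{\rm any}(N)=\Theta(\psi(N))$.*

**Theorem 2.** *For fixed layers, $\rho\in[0,1)$ and $\alpha>1$,*

$$\Gamma_{\rm pl}(N)=\Theta\Big(N^{\frac{1-\rho}{2}}(1+\rho\ln N)^{\frac{1+\rho}{4}}\Big).$$

**Theorem 3.** *Fix the layers, $\alpha>1$ and $M$. Uniformly over $\rho\in[0,1)$ and $N\ge16$,*

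$$\Gamma_{\rm bd}(N)=\Theta\bigg(\min\Big\{\frac1{\rho^2},\ \frac{\ln N}{\ln\ln N}\Big\}^{1/\alpha}\bigg).$$

*In the upper bound, $N$ may be replaced by any $\Delta\ge16$ such that every unit square contains at most $\Delta$ nodes.*

*Proof.* The lower bounds are proved in Section VI and the upper bounds in Appendix C. ∎

The lower bounds in these theorems hold against every causal routing policy. Such a policy may know all past gains, keep multiple copies, and put different commodities on different layers. In particular, the bounds apply to DWCNC.

Theorem 3 restricts only the delivered rates. A node that runs a compression function may still receive data at an arbitrarily high rate. The simulations of [1] use memoryless fading and $\alpha=3$. For those parameters, the three orders are $N$, $\sqrt N$ and $(\ln N/\ln\ln N)^{1/3}$.

The next two statements show what the bound of Theorem 3 depends on.

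**Proposition 1.** *In the setting of Theorem 3, restrict outdated rules to observe only which layers each receiver decoded in the previous slot. Then the worst-case gap is $\Theta((\ln N/\ln\ln N)^{1/\alpha})$ for every fixed $\rho\in[0,1)$.*

**Proposition 2.** *Replace the fading model by one that is independent across links and slots, and in which layer 1 is decoded at distance $x$ with probability $p(x)>0$. Suppose that $p$ decreases to $0$, and that $p(x-y)/p(x)\to1$ as $x\to\infty$ for every fixed $y$. Then, for even $N$, some network on a line with delivered rates at most $1$ has gap at least $c_1N/16$.*

*Proof.* See Appendix D. ∎

Proposition 2 covers memoryless log-normal fading with any path loss exponent, and memoryless Rayleigh fading with $0<\alpha<1$.

## IV. Pooled Relaying Algorithm

We emulate a solution with instantaneous CSI one hop at a time. In Sections IV and V we use a single layer, normalize its rate to $1$, and write $p_{ij}$ for the probability that link $(i,j)$ decodes it. In the planar case we choose the unit of length so that $p_{ij}=e^{-|i-j|^\alpha}$.

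### A. Tasks and Their Cost

A *task* consists of a nonnegative matrix $D$ and a run of consecutive functions that multiplies the data size by some $\xi\in(0,1]$. Node $i$ holds a stream of rate $D_{ij}$ addressed to $j$. Each unit must pass through the run at some node and then reach its address.

Each node $v$ must process input at rate exactly $\sum_iD_{iv}$. This is its load under direct delivery, but the units it processes need not be those addressed to it. A task is *plain* if the run is empty, so that $\xi=1$ and only routing is required. Diagonal entries need no transmission.

A *plan* gives each node finitely many outdated rules with nonnegative weights, called *airtimes*, whose weighted rates carry out the task. Its *cost* is the largest total airtime at any node. The cost of a task is the infimum over its plans.

If a plan costs at most $T$, a node can draw each rule with probability equal to its airtime divided by $T$. This is a single outdated rule that carries all the node's flows scaled by $1/T$. Costs are subadditive when tasks are added or plans are concatenated.

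We use two properties of tasks:

- A task is *admissible* if $D_{ii}=0$, $D_{ij}\le p_{ij}$ and $\sum_jD_{ij}\le1$.
- A task is *$F$-bounded* if $\sum_jD_{ij}\le F$ for all $i$, and $\xi\sum_iD_{ij}\le F$ for all $j$.

### B. Local Transmission Operations

Both operations below use the standard contention resolution device of thinning independent requests and serving a request only when it is alone (see, e.g., [8]).

**Pooling.** Node $i$ serves a set $A$ of other nodes without using CSI. Ignore zero entries of $D$, and put

$$D_i(A)=\sum_{j\in A}D_{ij},\qquad \tau=4D_i(A)+2\max_{j\in A}\frac{D_{ij}}{p_{ij}}.\tag{3}$$

The node sends data addressed to $v\in A$ with probability $D_{iv}/D_i(A)$. It marks each $u\in A$ that decodes, independently, with probability $2D_{iu}/(\tau p_{iu})\le1$. If exactly one node is marked, that node gets the data.

The marks are independent, and their probabilities $2D_{iu}/\tau$ sum to at most $1/2$. Hence $u$ is the only marked node with probability at least $D_{iu}/\tau$. We thin the assignments to obtain equality.

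With airtime $\tau$, node $u$ then receives rate exactly $D_{iu}$, and it processes all of this data. What remains is the plain *residual task*

$$H_{uv}=\xi\,\frac{D_{iu}D_{iv}}{D_i(A)}\le\xi\min\{D_{iu},D_{iv}\},\qquad u,v\in A.\tag{4}$$

Row $u$ and column $u$ of $H$ both sum to $\xi D_{iu}$. Thus, *if every node pools over disjoint sets in an $F$-bounded task, the sum of all the residual tasks is $F$-bounded.*

**Prediction.** Let $(X,Y)=(|z(t-1)|^2,|z(t)|^2)$ for one link. Both variables are exponential with mean $1$. For $\eta,p\in(0,1]$, define

$$J(\eta,p)=\Pr\big(X\ge\ln\tfrac1\eta,\ Y\ge\ln\tfrac1p\big),\qquad \pi_p(x)=\Pr\big(Y\ge\ln\tfrac1p\mid X=x\big).$$

Given numbers $\eta_j\in(0,1]$ for $j\in A$, put $\beta=1/(2+2\sum_j\eta_j)$. Node $i$ makes $j$ a candidate if $|z_{ij}(t-1)|^2\ge\ln(1/\eta_j)$ and an independent coin of bias $\beta$ succeeds. It sends to $j$ when $j$ is the only candidate.

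With probability at least $1/2$, independently of link $(i,j)$, no other node is a candidate. So $j$ receives its own data at rate at least $\beta J(\eta_j,p_{ij})/2$. Consequently,

$$\text{airtime }4\Big(1+\sum_{j\in A}\eta_j\Big)\text{ suffices to deliver rate }J(\eta_j,p_{ij})\text{ directly to every }j\in A.\tag{5}$$

### C. The Planar Algorithm

Tile the plane by half-open square *cells* of diameter $1$. Cell $Q$ has center $o_Q$ and contains $n_Q$ nodes. Write $n(u)$ for the number of nodes in the cell of $u$.

The input is an admissible task and a parameter $b\ge1$. The transmitters in each nonempty cell $Q$ act as follows.

1. Compute the *reach* $s$ and the *width* $a$ of the cell:
$$s=\big(\max\{0,\ln(\xi n_Q)\}\big)^{1/\alpha},\qquad a=\max\{b,\ \rho^{2/\alpha}s/22\}.$$
2. Divide the plane into $S=\lceil2\pi(s+4a)/a\rceil$ equal sectors with apex $o_Q$. Put $\delta_j=|j-o_Q|$. Call receiver $j$ *inner* if $\delta_j\le s-3$, *outer* if $\delta_j\ge s+4a$, and a *ring* receiver otherwise.
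3. Split the traffic for inner receivers evenly among the nodes of $Q$. Each node then pools its share over each receiving cell.
4. Pool over the outer receivers of each sector.
5. If $a=b$, pool over the ring receivers of each sector.
6. If $a>b$, call a ring receiver $j$ *crowded* if $n(j)\ge e^{(10a)^\alpha}$. Pool over the crowded ring receivers of each sector. Serve the remaining ring receivers by prediction, with $\eta_j=p_{ij}^{\rho^2}$.

The residual tasks are delivered as in Lemma 3 of Appendix B.

Remarks:

- The reach is the distance at which the whole cell can just supply one receiver with one unit of processed output per slot. Inner receivers therefore need little airtime. Outer receivers get so little traffic that they can afford to relay it. Only the ring is expensive.
- Data is processed where it lands and relayed afterwards. This is why the bound does not depend on the compression ratio.
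- The sectors follow Yao's cone construction [9], and Step 3 is load balancing in the manner of Valiant and Brebner [10].

## V. Performance Analysis

We need four properties of the fading process.

**Lemma 1.** *Let $\eta,p\in(0,1]$.*

- *(a) The function $\pi_p$ is nondecreasing, and $J(\eta,p)/p$ is nonincreasing in $p$.*
- *(b) $J(p^{\rho^2},p)\ge p/2$.*
- *(c) $J(p,p)=\Theta(p/\psi(1/p))$, with constants that depend only on $\rho$.*
- *(d) $\mathbb E[\pi_p(X)^2]\le p^{2-2\rho^2}$.*

*Proof.* See Appendix A. ∎

The first cost bound does not use geometry.

**Lemma 2.** *An admissible task with at most $K$ nonzero entries in each row has cost $O(\psi(K))$, with a constant that depends only on $\rho$.*

*Proof.* Node $i$ uses prediction on its nonzero entries, with $\eta_j=\max\{D_{ij},1/K\}$. Then $\sum_j\eta_j\le2$. By Lemma 1(a) and (c),

$$J(\eta_j,p_{ij})\ge J(\eta_j,D_{ij})\ge D_{ij}\,\frac{J(\eta_j,\eta_j)}{\eta_j}=\Omega\Big(\frac{D_{ij}}{\psi(K)}\Big).$$

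It suffices to multiply the airtime in (5) by $O(\psi(K))$. ∎

The second is our main estimate.

**Theorem 4.** *Consider a planar network with $\alpha>1$ and at most $\Delta$ nodes per cell. For all $F,b\ge1$, every admissible $F$-bounded task has cost*

$$O\bigg(Fe^{(8b)^\alpha}+\min\Big\{\rho^{-2/\alpha},\ \frac{(\ln\Delta)^{1/\alpha}}b\Big\}\bigg),$$

*with a constant that depends only on $\alpha$.*

*Proof.* See Appendix B. ∎

## VI. Worst-Case Networks

### A. Network Structure

All three examples have $n$ sources and $K$ *sites* of $q$ destinations each. The sources have ample processing capacity, and the destinations have none. Every link from a source to a destination decodes layer 1 with probability $p$, where $Kqp\le1$. Every link between two different sites decodes it with probability at most $p'$.

With instantaneous CSI, a source runs the whole chain itself. It serves a destination whenever that destination is the only one able to decode layer 1. Since $(1-p)^{Kq-1}\ge1/e$, some $\lambda\in\Lambda_0$ gives every destination the delivered rate $c_1np/e$.

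Now consider any causal routing policy. Every delivered unit must enter its destination's site from outside as a final commodity. Before the gains of a slot are revealed, node $i$ commits an amount $x_{ik}$ of final data for site $k$, where $\sum_kx_{ik}\le1$. None of this data enters site $k$ unless some node there decodes layer 1.

Condition on the past. If $i$ is a destination in another site, this event has probability at most $qp'$. If $i$ is a source, it has probability at most

$$Z_k=\sum_{j\in\text{site }k}\pi_p(X_j),$$

where the $X_j=|z_{ij}(t-1)|^2$ are independent. The expected total delivery per slot is therefore at most $n\,\mathbb E\max_kZ_k+Kq^2p'$.

By Fatou's lemma, this also bounds the total delivered rate of any rate-stable policy. The same count applies to the stationary flows that define $\Lambda_1$. Hence

$$\Gamma(\lambda)\ge\frac{c_1nKqp/e}{n\,\mathbb E\max_kZ_k+Kq^2p'}.\tag{6}$$

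The quantities in this argument are continuous in the node positions. Co-located nodes can therefore be separated slightly at the expense of a constant factor.

### B. Lower Bounds in Theorems 1 and 2

Take $q=1$ and $p=1/K$. By Lemma 1(a),

$$\max_j\pi_p(X_j)\le\pi_p(\ln K)+\sum_j\pi_p(X_j)\mathbf 1\{X_j\ge\ln K\},\qquad \pi_p(\ln K)\le\frac{J(p,p)}p.$$

Thus $\mathbb E\max_kZ_k\le2KJ(p,p)$, which is $O(1/\psi(K))$ by Lemma 1(c).

For Theorem 1, take $n=1$, $K=N-1$ and $p'=0$. Then (6) is $\Omega(\psi(N))$.

For Theorem 2, put $n=\lfloor N/2\rfloor$ sources at one point and all $K$ destinations at another, at the distance that gives $p=1/K$. Now $p'=1$, and (6) is $\Omega(\min\{\psi(K),N/K\})$. Choose

$$K=\Big\lceil N^{\frac{1+\rho}2}(1+\rho\ln N)^{-\frac{1+\rho}4}\Big\rceil.\tag{7}$$

For large $N$ we have $2\le K\le N/2$. Both $\psi(K)$ and $N/K$ have the order stated in Theorem 2.

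### C. Lower Bound in Theorem 3

Choose the unit of length so that layer 1 is decoded at distance $x$ with probability $e^{-x^\alpha}$. Put

$$W=\min\Big\{\rho^{-2},\frac{\ln N}{\ln\ln N}\Big\},\qquad K=\lfloor(W/4)^{1/\alpha}\rfloor.$$

If $K<3$, the claim follows from $\Gamma\ge1$. Otherwise let

$$\theta=2K^\alpha\ln K,\qquad p=e^{-\theta},\qquad n=\lceil e^\theta\rceil,\qquad q=K^3.$$

Place the sources at the origin. Place the sites at $K$ equally spaced points on the circle of radius $\theta^{1/\alpha}$.

*The network is valid.* Since $p\le K^{-6}$, we have $Kqp\le1$. Since $1\le np\le2$, the delivered rates $c_1np/e$ are below $1$. Finally, $\ln K\le\ln\ln N$ gives $\theta\le\frac12\ln N$. The number of nodes is thus $n+K^4\le2e^\theta\le N$.

*Relaying between sites is negligible.* Distinct sites are at distance at least $2\theta^{1/\alpha}\sin(\pi/K)\ge4\theta^{1/\alpha}/K$. We may therefore take $p'=K^{-8}$, which gives $Kq^2p'\le1$.

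*The old gains do not single out a site.* Since $2\rho^2K^\alpha\le1$, Lemma 1(d) gives

$$\mathbb E[\pi_p(X)^2]\le p^2e^{2\rho^2\theta}\le K^2p^2.$$

Each $Z_k$ thus has mean $qp$ and variance at most $qK^2p^2$. It follows that

$$\mathbb E\max_kZ_k\le qp+\Big(\sum_k\operatorname{Var}Z_k\Big)^{1/2}\le2qp.$$

Substituting into (6) yields $\Gamma(\lambda)\ge c_1K/(3e)=\Omega(W^{1/\alpha})$.

## VII. Conclusion

We determined, up to constants, how much instantaneous CSI can enlarge the routing capacity region of a wireless computing network with identical fixed-layer radios and independent Gauss–Markov Rayleigh links. The gap is polynomial in general, even in the plane. For planar networks with bounded delivered rates and fixed chain length, it is $\Theta(\min\{\rho^{-2},\ln N/\ln\ln N\}^{1/\alpha})$.

We have not optimized the dependence on the layers or on $M$. The lower bounds do not cover network coding or adaptation of the layers.

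## Appendix A. Proof of Lemma 1

(a) Given $X=x$, the variable $Y$ is a scaled noncentral chi-square variable with noncentrality proportional to $x$. Its law is therefore stochastically nondecreasing in $x$, which proves the first claim. The pair $(X,Y)$ is exchangeable, so the same holds with the roles reversed. The second claim follows from $J(\eta,p)/p=\Pr(X\ge\ln\frac1\eta\mid Y\ge\ln\frac1p)$.

(b) By reversibility, $z(t-1)=\rho z(t)+\sqrt{1-\rho^2}\,w'$, where $w'\sim\mathcal{CN}(0,1)$ is independent of $z(t)$. Given $z(t)$, the event $\operatorname{Re}(w'\overline{z(t)})\ge0$ has probability $1/2$. On this event, $X\ge\rho^2Y$.

(c) The joint density of $(X,Y)$ is

$$\frac1{1-\rho^2}\exp\Big(-\frac{x+y}{1-\rho^2}\Big)I_0\Big(\frac{2\rho\sqrt{xy}}{1-\rho^2}\Big).$$

Since $I_0(u)=\Theta(e^u/\sqrt{1+u})$ on $[0,\infty)$, the density is within factors depending only on $\rho$ of

$$(1+\rho\sqrt{xy})^{-1/2}\exp\Big(-\frac{x+y}{1+\rho}-\frac{\rho(\sqrt x-\sqrt y)^2}{1-\rho^2}\Big).$$

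Let $\theta=\ln(1/p)$ and integrate over $[\theta,\infty)^2$. For an upper bound, drop the last term of the exponent and use $\sqrt{xy}\ge\theta$. For a lower bound, keep only $[\theta,\theta+1]^2$, where $(\sqrt x-\sqrt y)^2\le1$. Both bounds have order

$$e^{-2\theta/(1+\rho)}(1+\rho\theta)^{-1/2}=p/\psi(1/p).$$

(d) Nelson's hypercontractive inequality [11] states that

$$\big\|\mathbb E[h(z(t))\mid z(t-1)]\big\|_2\le\|h(z(t))\|_{1+\rho^2}.$$

Let $h$ be the indicator of $\{|z|^2\ge\ln\frac1p\}$. Then $\mathbb E[\pi_p(X)^2]\le p^{2/(1+\rho^2)}\le p^{2-2\rho^2}$. ∎

## Appendix B. Proof of Theorem 4

Let $\omega(x)=\exp(-x^{\alpha-1})$ for $x\ge0$. Since $\alpha>1$, there is a constant $C_\alpha$ such that, for every point $u$,

$$\sum_Q\omega\big([\,|u-o_Q|-1]^+\big)\le C_\alpha.\tag{8}$$

### A. Three Inexpensive Tasks

**Lemma 3.**

- *(i) A plain task with row sums at most $F$, supported on pairs with $|u-v|\le x$, has cost at most $Fe^{x^\alpha}$.*
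- *(ii) An $F$-bounded task with $D_{uv}\le Fp_{uv}\,\omega(|u-v|)$ for all $u\ne v$ has cost $O(F)$.*
- *(iii) An $F$-bounded task has cost $O(F)$ if $D_{uv}>0$ implies $\xi\,n(u)\ge\exp((|u-v|+2)^\alpha)$.*

*Proof.* (i) Send each stream directly, with airtime $D_{uv}/p_{uv}$.

(ii) Each node pools over each cell, omitting itself. By (3) and (8), its airtime is at most $4F+2C_\alpha F$. The total residual task is $F$-bounded, and each of its entries lies within one cell. By (i), it costs at most $eF$.

(iii) Each node first splits each of its unprocessed streams evenly among the nodes of its cell. By (i), this costs at most $eF$. The new task is

$$D'_{uv}=\frac1{n(u)}\sum_{u'\text{ in the cell of }u}D_{u'v}.$$

It has the same column sums as $D$, so the processing loads are unchanged. It is also $F$-bounded.

If $D'_{uv}>0$, then $D_{u'v}>0$ for some $u'$ in the cell of $u$. Hence $\xi n(u)\ge\exp((|u-v|+1)^\alpha)$. Using $(x+1)^\alpha\ge x^\alpha+x^{\alpha-1}$, we obtain

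$$D'_{uv}\le\frac F{\xi n(u)}\le Fp_{uv}\,\omega(|u-v|).$$

Now (ii) applies. ∎

### B. Cost of the Algorithm

*Inner receivers.* If $i\in Q$ and $j$ is inner for $Q$, then $|i-j|+2\le s$. In particular $s>0$, so $\xi n_Q=e^{s^\alpha}$. The inner traffic of all cells together thus satisfies Lemma 3(iii), whose proof is Step 3. It costs $O(F)$.

*Airtime of Steps 4–6.* Fix $Q$ and $i\in Q$. Node $i$ pools over at most $2S$ disjoint sets. By (3) and admissibility, this takes airtime at most $4+4S$.

A sector has angle $\phi\le a/(s+4a)$. Two points $u,v$ of one sector with $\delta_u\le\delta_v$ satisfy

$$|u-v|\le\delta_v-\delta_u+\phi\,\delta_u.\tag{9}$$

The ring part of a sector therefore has diameter at most $(4a+3)+a\le8a$.

Suppose that $a>b$, so that Step 6 applies. Then $\rho^{2/\alpha}s=22a$, and so $s\ge22$. Every ring receiver $j$ has $|i-j|\ge s-4\ge s/2$. Hence

$$\eta_j\le\exp\big(-\rho^2(s/2)^\alpha\big)=e^{-(11a)^\alpha}.$$

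The ring meets $O(Sa^2)$ cells, so it contains $O(Sa^2e^{(10a)^\alpha})$ receivers that are not crowded. Summing over them gives

$$\sum_j\eta_j=O(Sa^2e^{-a^\alpha})=O(S).$$

By Lemma 1(b), twice the airtime in (5) suffices to deliver rate $p_{ij}\ge D_{ij}$ to each of them.

The airtime of $i$ in Steps 4–6 is therefore

$$O(S)=O(1+s/a)=O\big(1+\min\{\rho^{-2/\alpha},(\ln\Delta)^{1/\alpha}/b\}\big).$$

It remains to deliver the residual tasks. By the observation after (4), the residual of each step, summed over all cells, is $F$-bounded.

*Residual of Step 5.* It is supported on pairs at distance at most $8b$. By Lemma 3(i), it costs at most $Fe^{(8b)^\alpha}$.

*Residual of Step 6.* Every nonzero entry $(u,v)$ comes from a cell whose width $a$ satisfies $|u-v|+2\le10a$ and $n(u)\ge e^{(10a)^\alpha}$. This residual is plain, so Lemma 3(iii) applies with $\xi=1$. It costs $O(F)$.

*Residual of Step 4.* Let $u,v$ be outer receivers in one sector of $Q$. Put $x=|u-v|$ and $y=\max\{\delta_u,\delta_v\}-1$. By (9),

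$$y-x\ge(1-\phi)(s+4a)-1\ge s+2.$$

In particular $y\ge s$ and $y\ge x$. It follows that

$$y^\alpha-x^\alpha\ge y^{\alpha-1}(y-x)\ge s^\alpha+2y^{\alpha-1}.$$

Whichever of $u$ and $v$ is farther from $o_Q$ is at distance at least $y$ from every node of $Q$. By (4) and admissibility, the total contribution of $Q$ to $H_{uv}$ is at most

$$\xi n_Qe^{-y^\alpha}\le e^{s^\alpha-y^\alpha}\le p_{uv}\,\omega(y)^2\le p_{uv}\,\omega(x)\,\omega\big([\,|u-o_Q|-1]^+\big).$$

Summing over $Q$ and using (8) gives $H_{uv}\le C_\alpha p_{uv}\,\omega(|u-v|)$. Apply Lemma 3(ii) with $\max\{F,C_\alpha\}$ in place of $F$. This residual also costs $O(F)$.

Adding these costs proves the theorem. ∎

## Appendix C. Upper Bounds in Theorems 1–3

### A. From Flows to Tasks

Let $\lambda\in\Lambda_0$, and divide the stage-$m$ flows by $\sigma_m$. For each destination $d$, (1) then describes an ordinary flow on the pairs (node, stage). Its only sink is $(d,M)$, and its net supply at $(i,0)$ is at least $\lambda_i^{(d,0)}$. Decompose this flow into paths and cycles, and keep only paths that carry the supplies $\lambda_i^{(d,0)}$. This increases no load. We now return to the original units.

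Let $p^l_{ij}$ be the decoding probability of layer $l$ on link $(i,j)$. On that layer, any rule of node $i$ assigns a mean amount at most $c_lp^l_{ij}$ to $j$, and at most $c_l$ in total. After splitting paths, we can therefore give every hop a layer so that the layer-$l$ link rates, divided by $c_l$, form an admissible matrix.

Below we partition the hops into tasks, each on one layer. Suppose that these tasks have plans of total cost at most $T$, where $T\ge1$. Replace every hop by the plan of its task, together with the subsequent processing if the task includes it. Each unit still reaches the head of its hop and continues along its path. Each node executes each function at the same total rate as before.

Divide all rates by $T$, and stop each final commodity when it first reaches its destination. Summing over paths gives flows that satisfy (1) and (2) for $\lambda/T$ and are carried by outdated rules. Hence $\Gamma(\lambda)\le T$.

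### B. Theorem 1

Treat the hops of each layer as one plain task. Lemma 2 with $K=N$ gives $T=O(L\psi(N))$.

### C. Theorem 2

Use the same tasks, and take $K$ from (7). The entries of an admissible matrix sum to at most $N$. Hence at most $K$ columns have sum above $N/K$. By Lemma 2, these columns cost $O(\psi(K))$.

The remaining columns form an $(N/K)$-bounded task. By Theorem 4 with $b=1$, they cost $O(N/K+(\ln N)^{1/\alpha})$. By (7), the total over the $L$ layers has the claimed order.

### D. Theorem 3

Say that a hop $(i,j)$ has *type* $(l,m,m')$ if it uses layer $l$, arrives in stage $m$, and its data is next transmitted or consumed by $j$ in stage $m'\ge m$. There are at most $L(M+1)^2$ types. Each type gives one admissible task:

- If $\sigma_{m'}<\sigma_m$, the task includes functions $m+1,\dots,m'$, and $\xi=\sigma_{m'}/\sigma_m$.
- Otherwise the task is plain, and those functions stay at $j$.

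In both cases $\xi\le\sigma_{m'}/\sigma_m$. Thus $\xi c_l\sum_iD_{ij}$ is at most the rate at which $j$ transmits or consumes data. Node $j$ transmits at rate at most $1$, and by hypothesis it consumes at rate at most $1$. Every task is therefore $(2/c_l)$-bounded.

Rescaling lengths for layer $l$ changes the bound on the cell populations by a constant factor. We apply Theorem 4 with the better of two choices of $b$.

The choice $b=1$ gives cost $O(\rho^{-2/\alpha})$. The choice $(8b)^\alpha=\max\{8^\alpha,\frac1{2\alpha}\ln\ln\Delta\}$ gives cost

$$O\Big((\ln\Delta)^{1/(2\alpha)}+\Big(\frac{\ln\Delta}{\ln\ln\Delta}\Big)^{1/\alpha}\Big)=O\Big(\Big(\frac{\ln\Delta}{\ln\ln\Delta}\Big)^{1/\alpha}\Big).$$

Summing over the types proves the bound in terms of $\Delta$. The value $\Delta=N$ is always allowed. ∎

## Appendix D. Proofs of Propositions 1 and 2

### A. Proposition 1

The plans built for Theorem 3 at $\rho=0$ never use prediction. They ignore the CSI and so remain valid for every $\rho$. This gives the upper bound.

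For the lower bound, use the network of Section VI-C with $W=\ln N/\ln\ln N$. In the definition of $Z_k$, replace $\pi_p(X_j)$ by the success probability given the layers that $j$ decoded in the previous slot.

If $j$ decoded nothing, this probability is at most $p/(1-p)\le2p$. The complementary event contributes $J(p,p)$ to its expectation. Therefore

$$\mathbb E\max_kZ_k\le2qp+KqJ(p,p).$$

For fixed $\rho<1$, the quantity $\psi(1/p)$ grows faster than any power of $K$. By Lemma 1(c), the right side is $O(qp)$. Then (6) gives $\Gamma(\lambda)=\Omega(K)$. ∎

### B. Proposition 2

Let $n=N/2$. Place $n$ sources, which hold all the processing capacity, at $x_0=0$. Choose destination positions $0<x_1<\dots<x_n$ in turn so that

$$np(x_1)\le\tfrac12,\qquad x_{k+1}\ge2x_k,\qquad p(x_{k+1}-x_k)\le2p(x_{k+1}).$$

With instantaneous CSI, each source serves a destination whenever it is the only destination able to decode layer 1. This supports the delivered rate $c_1np(x_k)/2\le1$ at destination $k$.

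Every other node is at distance at least $x_k-x_{k-1}$ from destination $k$. It therefore reaches $k$ with probability at most $2p(x_k)$, whatever the past.

To deliver a fraction $1/T$ of these rates with outdated CSI, the nodes must transmit at least $c_1n/(4T)$ units of final data per slot for each destination. Together they can transmit at most $2n$ units per slot. Hence $T\ge c_1n/8=c_1N/16$. ∎
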